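# Limits of Efficient Estimation of Treatment Effects using Neural Networks with a Diverging Number of Treatment Levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural network estimators of multi-valued treatment effects are usually studied with a fixed number of treatment levels. This paper determines how large the number of levels $J$ can be when an average or a contrast across all levels is to be estimated efficiently. We assume unconfoundedness, bounded outcomes, propensity scores of order $1/J$, and a density bounded below for the $p$ confounders, where $2\le p\le\log n$. The outcome regressions and the rescaled propensity scores lie in a ball of Barron's Fourier class. Up to powers of $\log n$, the critical number of levels is $n^{2/(p+2)}$ if each level has its own network, and $n^{4/(p+4)}$ if the levels share a hidden layer. Below the threshold we construct an estimator that attains the efficiency bound. Above it no estimator is uniformly root-$n$ consistent. In mean squared error, estimators that treat the levels one at a time keep the smaller threshold even when the hidden layer is shared. For fixed $p$, both thresholds exceed $n^{1/(p+2)}$, beyond which neither nuisance function can be estimated uniformly at the rate $o(n^{-1/4})$. For $p\ge8$, the thresholds extend to quantile and asymmetric least squares effects under regularity conditions.

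**MSC2020 subject classifications:** Primary 62G20; secondary 62C20, 62D20, 62G08.

**Keywords and phrases:** Multi-valued treatments, Neural networks, Minimax lower bounds, Semiparametric efficiency.

## 1. Introduction

Many observational studies compare a large number of treatments. Patients are distributed over hundreds of hospitals, and a few binary interventions generate many combinations. The parameter of interest often combines all the levels, as in the main effect of one intervention or the average difference between two types of hospital. The efficiency bound for such a parameter can stay bounded as the number of levels $J$ grows, so root-$n$ inference appears to be within reach.

The difficulty is that each level has its own propensity score (PS) and outcome regression (OR), and only about $n/J$ subjects from which to learn them. Averaging over levels reduces variance but not bias, as in the problem of Neyman and Scott (1948). Artificial neural networks (ANNs) are a natural tool for these nuisance functions, since their approximation rates on Fourier classes deteriorate little with the dimension (Barron, 1993; Makovoz, 1996; Chen and White, 1999).

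Chen, Liu, Ma, and Zhang (2020) estimate general treatment effects by fitting one ANN for each level, and they give confidence intervals for contrasts of the levels. They let the number of confounders $p$ grow like $\log n/\log\log n$, but keep $J$ fixed. Their analysis, like that of Farrell, Liang, and Misra (2021), rests on nuisance estimates with error $o(n^{-1/4})$. Kramer, Kennedy, and Opper (2026) allow many levels and obtain minimax bounds for the whole vector of means under sparsity. Higher-order and double cross-fit estimators weaken the $n^{-1/4}$ requirement on smoothness classes (Robins et al., 2008; Newey and Robins, 2018; McClean et al., 2024); see Zhang, Liu, and Zhang (2026) for general treatment models. We know of no result that identifies how many levels an ANN model can support.

In this paper, we answer that question for the Fourier class used by Chen et al. (2020). Under the assumptions of Section 2, with $2\le p\le\log n$ and up to powers of $\log n$, the critical values of $J$ for root-$n$ mean square consistency are as follows.

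| Nuisance model | Level-by-level estimators | All estimators |
|---|---|---|
| A separate network for each level | $n^{2/(p+2)}$ | $n^{2/(p+2)}$ |
| A shared hidden layer | $n^{2/(p+2)}$ | $n^{4/(p+4)}$ |

Three conclusions follow. First, no estimator can carry the fixed-$J$ theory beyond $n^{2/(p+2)}$ levels without further structure. Second, a shared hidden layer helps by a power of $n$, although the output weights of different levels are unrelated, and fitting the levels separately forfeits this gain. Third, for fixed $p$ the usual rate condition already fails at $n^{1/(p+2)}$ levels, with or without sharing, so it cannot reach either threshold.

Our estimator selects hidden units by a statistic that involves only pairs of distinct subjects with the same treatment. It can find units whose output weights are too small to be estimated at any single level. Including such units increases the prediction error but reduces the bias.

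Several ingredients are borrowed. The fourth-root gain from pooling weak signals is familiar in signal detection and multi-task support recovery (Ingster and Suslina, 2003; Kolar, Lafferty, and Wasserman, 2011). Fitting the two nuisance functions on different samples follows Newey and Robins (2018). Our lower bounds use the mixture method, as in Robins et al. (2009) and Collier, Comminges, and Tsybakov (2017), with a change-of-expectation inequality of the kind studied by Derumigny and Schmidt-Hieber (2023).

Section 2 describes the model, Section 3 the selection of hidden units, and Section 4 the estimator. Section 5 establishes efficiency and Section 6 the lower bounds. Section 7 treats general loss functions, and Section 8 concludes. All proofs are in the Appendices.

## 2. Basic framework and notation

We observe $n$ i.i.d. copies of $(X,D,Y)$, where $X\in[0,1]^p$, $D\in\{1,\dots,J\}$, and $Y=Y^*(D)$ is the potential outcome at the assigned level. Both $p\ge2$ and $2\le J\le n$ may depend on $n$. Write $\mathrm{av}_d=J^{-1}\sum_{d=1}^J$, let $\|\cdot\|$ be the $L^2$ norm under the law of $X$, and put
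$$m=n/J,\qquad A_d=J\cdot I(D=d),$$
$$w_d(x)=E[A_d\mid X=x],\qquad g_d(x)=E[Y\mid X=x,D=d].$$
Thus $w_d$ is the PS multiplied by $J$. For known coefficients $|c_d|\le1$, the parameter of interest is
$$\theta=\mathrm{av}_d\,c_d\beta_d^*,\qquad \beta_d^*=E[Y^*(d)].$$
Grand means and factorial main effects have $|c_d|=1$. Fix constants $0<\kappa\le1/2$ and $B\ge2$.

**Assumption 1.** $Y^*(d)$ and $D$ are independent given $X$, for every $d$.

**Assumption 2.** $|Y|\le1$, $\kappa\le w_d\le1/\kappa$ for every $d$, and $X$ has a density that is at least $\kappa^p$ on $[0,1]^p$.

The density is unknown and need not be smooth. The efficient influence function of $\theta$ (Hahn, 1998; Cattaneo, 2010) is
$$S=\mathrm{av}_d\,c_d\Big[\frac{A_d}{w_d(X)}\{Y-g_d(X)\}+g_d(X)-\beta_d^*\Big].\tag{1}$$
Since $|S|\le2/\kappa+2$, the efficiency bound $V=E[S^2]$ is bounded uniformly in $J$ and $p$.

Let $l(a)=\max(|a|,1)$, where $|\cdot|$ is the Euclidean norm. We write $(f_1,\dots,f_G)\in\mathcal F^G(b)$ if there are a single positive measure $\nu$ and complex functions $|v_d|\le1$ such that, on $[0,1]^p$,
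$$f_d(x)=\mathrm{Re}\int e^{ia^\top x}v_d(a)\,d\nu(a),\qquad\int l(a)\,d\nu(a)\le b.$$
The class $\mathcal F^1(b)$ is a ball of the class $\mathcal F_p$ in Chen et al. (2020). For $G>1$, the measure $\nu$ describes a common hidden layer and $v_d$ gives the weights of output $d$. Shared layers are used for treatment effects by Shalit, Johansson, and Sontag (2017), and related function spaces appear in Shenouda et al. (2024). Because $l(a\pm a')\le2l(a)l(a')$,
$$(f_d)\in\mathcal F^G(b),\ (f_d')\in\mathcal F^G(b')\quad\Longrightarrow\quad(f_df_d')\in\mathcal F^G(2bb').\tag{2}$$

**Assumption 3.** The levels are divided into known blocks of size $G$. In each block $\mathcal B$, both $(w_d)_{d\in\mathcal B}$ and $(g_d)_{d\in\mathcal B}$ belong to $\mathcal F^G(B)$.

Let $\mathcal P_G$ be the set of distributions satisfying Assumptions 1–3. Then $\mathcal P_J\subset\mathcal P_G\subset\mathcal P_1$, where $G=1$ means separate networks and $G=J$ means one shared hidden layer. Chen et al. (2020) impose the Fourier condition on the PS only, so our lower bounds also apply under their weaker requirement.

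All our results are expressed through the index
$$\rho_n(G)=J^{1/2}\,G^{-1/4}\,m^{-1/p}.\tag{3}$$

## 3. Neural networks and the selection of hidden units

Let $N=\lfloor n/\log^2n\rfloor$ and $T=\lceil4\kappa^{-2}\log n\rceil$. Set aside disjoint auxiliary folds $I_0,\dots,I_{2T}$ of size $N$. The remaining $n-O(n/\log n)$ subjects form the main sample. Write $\|\cdot\|_I$ for the empirical $L^2$ norm on a fold $I$.

Partition $[0,1]^p$ into cubic cells of side $h$ and diameter $\delta=\sqrt p\,h$. A *step function* is a function that is constant on each cell. The side $h$, the number of hidden units $r$ and the penalty $\lambda$ are
$$\frac1h=\Big\lfloor\kappa\Big(\frac m{\log^6n}\Big)^{1/p}\Big\rfloor,\qquad r=\Big\lceil hG^{1/4}\Big(\frac N{J\log n}\Big)^{1/2}\Big\rceil,\qquad\lambda=\frac{\delta^2}r.\tag{4}$$

The hidden units are $e_a(x)=e^{ia^\top x}/l(a)$. They are $1$-Lipschitz in $x$, $(\sqrt p+1)$-Lipschitz in $a$, and bounded by $1/l(a)$. Hence, for $p\le n$, there is a finite set $\mathcal A$ with $\log|\mathcal A|\le Cp\log n$ such that every $e_a$ is uniformly within $1/n$ of some $e_{a'}$ with $a'\in\mathcal A$. For $\mathbf a\in\mathcal A^r$ and $\gamma\in\mathbb C^r\cong\mathbb R^{2r}$, define the network
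$$f_{\mathbf a,\gamma}(x)=r^{-1/2}\,\mathrm{Re}\sum_{j=1}^r\gamma_je_{a_j}(x)=:\Phi(x)^\top\gamma .$$
It belongs to $\mathcal F^1(|\gamma|)$.

Given $\mathbf a$, the *ridge fit* to responses $(z_i)_{i\in I}$ is the function $\chi+f_{\mathbf a,\gamma}$ that minimizes
$$\|z-\chi-f_{\mathbf a,\gamma}\|_I^2+\lambda|\gamma|^2\tag{5}$$
over step functions $\chi$ and weights $\gamma$. Let $Q(x)$ be the cell containing $x$, and let $N_Q$ be the number of subjects of $I$ in cell $Q$. Let $\tilde\Phi(x)$ be $\Phi(x)$ minus its average over the subjects of $I$ in $Q(x)$, and put $\Sigma=N^{-1}\sum_{i\in I}\tilde\Phi(X_i)\tilde\Phi(X_i)^\top$. The ridge fit equals $\sum_{i\in I}\omega_i(x)z_i$, where
$$\omega_i(x)=\frac{I\{X_i\in Q(x)\}}{N_{Q(x)}}+\Gamma(x,X_i),\qquad\Gamma(x,x')=\frac1N\tilde\Phi(x)^\top(\Sigma+\lambda)^{-1}\tilde\Phi(x').\tag{6}$$

We use two types of response. The first is $Z_d=A_d$, with regression function $w_d$. The second is $Z_d=A_dY$, with regression function $u_d=w_dg_d$. For each type and each block $\mathcal B$, choose $\hat{\mathbf a}\in\mathcal A^r$ to maximize
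$$U(\mathbf a)=\frac1{GN}\sum_{d\in\mathcal B}\ \sum_{i\ne j\in I_0}\Gamma(X_i,X_j)\,Z_{di}Z_{dj},\tag{7}$$
with $\Gamma$ computed on $I_0$. Using the selected units, let $\hat w_{dk}$ and $\hat u_{dk}$ be the ridge fits on $I_k$, for $1\le k\le2T$.

Let $E'$ and $\mathrm{Var}'$ be conditional on the data in $I_0$ and on the confounders in all auxiliary folds.

**Proposition 1.** *Suppose that Assumptions 1–3 hold and $\rho_n(G)\log^6n\to0$. With probability $1-O(n^{-2})$, for $f\in\{w,u\}$ and all $k$,*
$$\mathrm{av}_d\|E'\hat f_{dk}-f_d\|^2\le C\lambda,\qquad\sup_{d,x}\mathrm{Var}'\hat f_{dk}(x)\le C\log^{-4}n.$$
*Moreover, $\lambda\le C\rho_n(G)\,n^{-1/2}\log^{9/2}n$.*

The variance bound decreases only logarithmically, while the squared bias is $o(n^{-1/2})$. The next step preserves this small bias when we divide by the PS.

## 4. Estimation of treatment effects

Put $\eta=\kappa/2$ and $\alpha_{d0}=\zeta_{d0}=0$. For $k=1,\dots,T$, define pointwise in $x$
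$$\begin{aligned}\alpha_{dk}&=\alpha_{d,k-1}+\eta\,(1-\hat w_{dk}\,\alpha_{d,k-1}),\\ \zeta_{dk}&=\zeta_{d,k-1}+\eta\,(\hat u_{d,T+k}-\hat w_{d,T+k}\,\zeta_{d,k-1}).\end{aligned}\tag{8}$$
These are geometric series for $1/w_d$ and $u_d/w_d$ in which each factor comes from a new fold, in the spirit of higher-order influence functions (Robins et al., 2008).

Let $\hat\alpha_d$ and $\hat g_d$ be $\alpha_{dT}$ and $\zeta_{dT}$ truncated to $[-4/\kappa^2,4/\kappa^2]$. Define $\hat\beta_d$ as the main-sample average of
$$A_d\,\hat\alpha_d(X)\{Y-\hat g_d(X)\}+\hat g_d(X),\tag{9}$$
and let $\hat\theta=\mathrm{av}_d\,c_d\hat\beta_d$. If an auxiliary fold leaves a cell empty, set every $\hat\beta_d=0$. The estimates $\hat\beta_d$ do not depend on the coefficients $c_d$.

## 5. Large sample properties

**Theorem 2.** *If $\rho_n(G)\log^6n\to0$, then uniformly over $\mathcal P_G$ and over coefficients $|c_d|\le1$,*
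$$n\,E\Big[\Big(\hat\theta-\theta-\frac1n\sum_{i=1}^nS_i\Big)^2\Big]\to0.\tag{10}$$
*Let $\hat V$ be the main-sample variance of the average over $d$ of $c_d$ times (9). If $V$ is bounded away from zero, then $\sqrt n\,(\hat\theta-\theta)/\hat V^{1/2}$ converges in distribution to $N(0,1)$.*

For fixed $J$, the condition holds when $p$ is at most a small multiple of $\log n/\log\log n$. This is the order of growth considered by Chen et al. (2020).

## 6. Lower bounds

The next theorem shows that (3) is the correct index.

**Theorem 3.** *Let $|c_d|=1$ for all $d$ and $\rho_n(G)\ge p$. There is an absolute constant $c>0$ such that, with*
$$\epsilon_n(G)=c\,n^{-1/2}\{\rho_n(G)/p\}^{p/(p+4)},$$
*every estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal P_G}E(\tilde\theta-\theta)^2\ge\epsilon_n(G)^2,\qquad\sup_{\mathcal P_G}P\{|\tilde\theta-\theta|\ge\epsilon_n(G)\}\ge1/4.$$
*This remains true if $X$ is known to be uniform.*

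Call $\tilde\theta=\mathrm{av}_d\,c_d\tilde\beta_d$ *level-by-level* if each $\tilde\beta_d$ is a function of $(X_i,A_{di},A_{di}Y_i)_{i\le n}$. The weighting and regression estimators of Chen et al. (2020) have this form. So does any doubly robust or higher-order estimator that is applied to each level separately.

**Theorem 4.** *Let $|c_d|=1$ for all $d$ and $\rho_n(1)\ge p$. Every level-by-level estimator satisfies*
$$\sup_{\mathcal P_J}E(\tilde\theta-\theta)^2\ge\epsilon_n(1)^2.$$

Thus such estimators obey the lower bound for the largest model even when the truth lies in the smallest one.

**Corollary 5.** *Let $2\le p\le\log n$ and $|c_d|=1$ for all $d$. Put $J^*=n^{2/(p+2)}$ if $G=1$ and $J^*=n^{4/(p+4)}$ if $G=J$.*

1. *If $J=o(J^*/\log^{24}n)$, then $\hat\theta$ satisfies (10).*
2. *If $J/(p^4J^*)\to\infty$, no estimator is root-$n$ consistent uniformly over $\mathcal P_G$.*
3. *For every $G$, a level-by-level estimator satisfies (10) if $J=o(n^{2/(p+2)}/\log^{24}n)$. None has worst-case mean squared error $O(1/n)$ if $J/(p^4n^{2/(p+2)})\to\infty$.*

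Indeed, $\rho_n(G)=(J/J^*)^e$ with $e=1/2+1/p$ or $e=1/4+1/p$. For part 3, our estimator with blocks of size one is level-by-level, and $\mathcal P_G\subset\mathcal P_1$.

Neither threshold can be reached through accurate estimation of the nuisance functions.

**Proposition 6.** *For each fixed $p$ there is $c_p>0$ such that, for $f\in\{w,g\}$ and any estimators $\tilde f_d$,*
$$\sup_{\mathcal P_J}E\,\mathrm{av}_d\|\tilde f_d-f_d\|^2\ge c_p\,m^{-(p+2)/(2p+2)}.$$
*In particular, this risk can be $o(n^{-1/2})$ only if $J=o(n^{1/(p+2)})$.*

## 7. Related extensions

Now let $\beta_d^*$ minimize $E[L(Y^*(d)-\beta)]$ for a convex loss $L$, and keep $\theta=\mathrm{av}_d\,c_d\beta^*_d$. Let $L'$ be a nondecreasing version of the derivative, and put $M_d(\beta)=E[L'(Y^*(d)-\beta)]$.

**Assumption 4.** There is a fixed compact interval $\Theta$ with the following properties.

1. For every $(\beta_d)\in\Theta^J$, Assumptions 2 and 3 hold with $L'(Y-\beta_D)$ in place of $Y$.
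2. $M_d(\beta_d^*)=0$ and $[\beta_d^*-\kappa,\beta^*_d+\kappa]\subset\Theta$. On $\Theta$, $\kappa\le-M_d'\le B$ and $|M_d''|\le B$.

With $H_d=-M_d'(\beta_d^*)$ and $\mathcal E_d(X)=E[L'(Y^*(d)-\beta_d^*)\mid X]$, the efficient influence function is
$$S^L=\mathrm{av}_d\,\frac{c_d}{H_d}\Big[\frac{A_d}{w_d(X)}\{L'(Y-\beta_d^*)-\mathcal E_d(X)\}+\mathcal E_d(X)\Big].$$

**Theorem 7.** *Consider the model given by Assumptions 1 and 4.*

1. *If $p\ge8$ and $\rho_n(G)\log^6n\to0$, there is an estimator that satisfies (10) uniformly, with $S^L$ in place of $S$.*
2. *For each quantile or rescaled asymmetric least squares loss, there are $\Theta,\kappa,B$ for which Theorems 3 and 4 hold, with $c$ depending on the loss.*

## 8. Conclusions

Under our assumptions, the index $J^{1/2}G^{-1/4}(n/J)^{-1/p}$ decides, up to logarithmic factors, whether an average effect across $J$ levels can be estimated efficiently. A shared hidden layer raises the admissible number of levels from $n^{2/(p+2)}$ to $n^{4/(p+4)}$, provided that the levels are analyzed jointly.

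We have not optimized the logarithmic factors, and we do not claim that Theorem 3 gives the exact risk above the threshold. The maximization in (7) is a global search. Whether the larger threshold can be attained in polynomial time, or with unknown blocks, remains open.

## Appendix A. Proof of Proposition 1

In Appendices A and B, $n$ is large and the constants $c,C$ depend only on $\kappa$ and $B$.

Since $G\le J$, the hypothesis gives $m^{1/p}\ge J^{1/4}\log^6n$. Hence $p\le\log n$, $m\ge n^{1/3}$ and $h\asymp(\log^6n/m)^{1/p}$. It follows that $h\ge m^{-1/2}\log^3n$ and $ph\le Cm^{-1/p}\log^3n$. The first bound shows that rounding changes $r$ by a factor of at most two, and the second gives $\delta G^{1/4}\to0$. Substituting in (4),
$$\lambda\asymp\frac{Jrp\log n}{N\sqrt G},\qquad Jr^2p\log n\le N,\qquad r\le\frac m{\log^6n},\tag{11}$$
and $c/n\le\lambda\le C\rho_n(G)n^{-1/2}\log^{9/2}n$.

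**Lemma 8.** *With probability $1-O(n^{-2})$, every auxiliary fold $I$ has $NP(Q)/2\le N_Q\le2NP(Q)$ for all cells. In addition, for all $b\geq 0$, all $f\in\mathcal F^1(b)$ and all step functions $\chi$,*
$$\|f+\chi\|^2\le C\|f+\chi\|_I^2+Cb^2\lambda,\tag{12}$$
$$\min_{\chi'}\|f+\chi'\|_I^2\le C\|f+\chi\|^2+Cb^2\lambda.\tag{13}$$

*Proof.* We have $P(Q)\ge(\kappa h)^p\ge\log^6n/m$, so $NP(Q)\ge cJ\log^4n$. Chernoff's inequality gives the claim on the counts. Condition on the cell of every subject, and let $\bar f_Q$ be the average of $f$ over the subjects of $I$ in $Q$. Define
$$V_0(f)=\sum_QP(Q)\mathrm{Var}(f\mid Q),\qquad V_1(f)=\min_{\chi'}\|f+\chi'\|_I^2,$$
$$V_2(f)=\sum_QP(Q)\{\bar f_Q-E(f\mid Q)\}^2.$$
The conditional means satisfy $V_0/4\le EV_1\le2V_0$ and $EV_2\le V_0$.

Evaluate the bilinear form of $V_1$ or $V_2$ at two $1$-Lipschitz functions. Moving one subject within its cell changes the value by at most $C\delta^2/N$. Apply McDiarmid's inequality to all pairs of real and imaginary parts of the $e_a$ with $a\in\mathcal A$. With probability $1-n^{-3}$, all deviations from the mean are at most $C\delta^2(p\log n/N)^{1/2}$, which is at most $C\lambda$ by (11). Passing to arbitrary $a$ adds $O(1/n)$. By bilinearity,
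$$|V_j(f)-EV_j(f)|\le Cb^2\lambda\qquad\text{for } f\in\mathcal F^1(b),\ j=1,2.$$
This gives (13), because $V_0(f)\le\|f+\chi\|^2$. It also gives (12), because $V_1(f)\le\|f+\chi\|_I^2$ and
$$\|f+\chi\|^2\le V_0(f)+2V_2(f)+4\|f+\chi\|_I^2.\qquad\square$$

Fix a block $\mathcal B$ and a type of response, with regression functions $f_d$. By (2), $(f_d)\in\mathcal F^G(b)$ with $b=2B^2$. Let $F_d(\mathbf a)$ be the minimum of (5) on $I_0$ for the noiseless responses $f_d(X_i)$, and put $F=G^{-1}\sum_{d\in\mathcal B}F_d$.

**Lemma 9.** *Given confounders in $I_0$ that leave no cell empty, $F(\hat{\mathbf a})\le C\lambda$ with probability at least $1-n^{-4}$.*

*Proof. Step 1: approximation.* We use the sampling argument of Barron (1993). Write $f_d=b\,\mathrm{Re}\int v_de_a\,d\mu(a)$, with one probability measure $\mu$ and $|v_d|\le1$. Draw $a_1,\dots,a_r$ independently from $\mu$ and set $\gamma_{dj}=br^{-1/2}v_d(a_j)$, so that $|\gamma_d|\le b$.

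Let the step function absorb the values at the cell centers. The remaining error is a centered average of $r$ independent terms bounded by $b\delta$, so its mean square is at most $b^2\lambda$. Rounding the $a_j$ to $\mathcal A$ changes each network by at most $b/n$. Thus $\min_{\mathbf a}F(\mathbf a)\le C\lambda$.

*Step 2: expansion of the criterion.* Let $\Gamma=(\Gamma(X_i,X_j))_{i,j\in I_0}$. Its eigenvalues lie in $[0,1]$, and $|\tilde\Phi|\le\delta$. Therefore
$$|\Gamma_{ij}|\le r/N,\qquad\sum_j\Gamma_{ij}^2\le\Gamma_{ii}\le r/N.\tag{14}$$
Let $\xi_i=(Z_{di}-f_d(X_i))_{d\in\mathcal B}$. These vectors are independent and centered. At most one $Z_{di}$ is nonzero for each $i$, so
$$\sum_{d\in\mathcal B}|\xi_{di}|\le CJ,\qquad\|E\,\xi_i\xi_i^\top\|_{\rm op}\le J/\kappa.\tag{15}$$

Let $\mathbf f_d=(f_d(X_i))_{i\in I_0}$, and let $\tilde{\mathbf f}_d$ be this vector centered within cells. The noiseless ridge fit has residual $\mathbf q_d=\tilde{\mathbf f}_d-\Gamma\mathbf f_d$, and $NF_d=|\tilde{\mathbf f}_d|^2-\mathbf f_d^\top\Gamma\mathbf f_d$. Its weights satisfy $\lambda|\gamma|^2\le F_d\le GF$. Hence
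$$|\mathbf q_d|^2\le NF_d,\qquad|q_{di}|\le b\delta+\delta(GF/\lambda)^{1/2}.\tag{16}$$
Expanding (7) gives
$$U(\mathbf a)=U_0-F(\mathbf a)-2W_1+W_2+O(\lambda),\tag{17}$$
where $U_0$ does not depend on $\mathbf a$ and
$$W_1=\frac1{GN}\sum_i\sum_{d\in\mathcal B}\xi_{di}q_{di},\qquad W_2=\frac1{GN}\sum_{i\ne j}\Gamma_{ij}\,\xi_i^\top\xi_j.$$
The last term in (17) is $-(GN)^{-1}\sum_{i,d}\Gamma_{ii}\{f_d(X_i)^2+2f_d(X_i)\xi_{di}\}$. By (14), (15) and (11), its absolute value is at most $CrJ/(GN)\le C\lambda$.

*Step 3: deviations.* Put $\Lambda=C_1rp\log n$ and $\iota=J/N$. By (11), $\iota\Lambda\le C\lambda\sqrt G$ and $r\iota\Lambda\le C$. Bernstein's inequality, (15) and (16) show that, with probability at least $1-2e^{-\Lambda}$,
$$|W_1|\le C\Big(\frac{\iota\Lambda F}G\Big)^{1/2}+C\,\frac{\iota\Lambda}G\max_{d,i}|q_{di}|\le C\sqrt{\lambda F}+C\lambda.$$

For $W_2$ we use Theorem 3.3 of Giné, Latała, and Zinn (2000), combined with the decoupling inequality of de la Peña and Montgomery-Smith (1995). Let the $\xi_i$ be independent, and let $\psi_{ij}(x,y)=\psi_{ji}(y,x)$ be bounded kernels with mean zero in each argument. Then, with probability at least $1-Ce^{-\Lambda}$ and for an absolute $C$,
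$$\Big|\sum_{i\ne j}\psi_{ij}(\xi_i,\xi_j)\Big|\le C\big(\Xi_1\Lambda^{1/2}+\Xi_2\Lambda+\Xi_3\Lambda^{3/2}+\Xi_4\Lambda^2\big).$$
Here

- $\Xi_1^2=\sum_{i\ne j}E\psi_{ij}^2$;
- $\Xi_2$ is the supremum of $\sum_{i\ne j}E[\psi_{ij}\,\phi_i(\xi_i)\phi'_j(\xi_j)]$ over $\sum_iE\phi_i^2\le1$ and $\sum_jE\phi_j'^2\le1$;
- $\Xi_3^2=\max_i\sup_x\sum_{j\ne i}E\psi_{ij}(x,\xi_j)^2$;
- $\Xi_4=\max_{i\ne j}\sup|\psi_{ij}|$.

For the kernels of $W_2$, the bounds (14) and (15) give
$$\Xi_1\le C\iota\sqrt{r/G},\qquad\Xi_2\le\frac{C\iota}G,\qquad\Xi_3\le\frac{C\iota}G\sqrt{r\iota},\qquad\Xi_4\le\frac{C\iota}G\,r\iota.$$
The first uses $E(\xi_i^\top\xi_j)^2\le G(J/\kappa)^2$. The second uses that $\Gamma$ with its diagonal removed has operator norm at most one. Consequently $|W_2|\le C\iota\Lambda/\sqrt G\le C\lambda$.

For large $C_1$, a union bound makes both estimates hold for all $\mathbf a\in\mathcal A^r$ with probability at least $1-n^{-4}$. Comparing $\hat{\mathbf a}$ in (17) with the list from Step 1 yields $F(\hat{\mathbf a})\le C\sqrt{\lambda F(\hat{\mathbf a})}+C\lambda$, which proves the lemma. $\square$

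We now prove Proposition 1. Work on the event that Lemmas 8 and 9 hold for all blocks and both types.

Let $\gamma$ attain $F_d=F_d(\hat{\mathbf a})$. The function $f_d-f_{\hat{\mathbf a},\gamma}$ lies in $\mathcal F^1(b+|\gamma|)$, and $\lambda(b+|\gamma|)^2\le C(\lambda+F_d)$. Apply (12) on $I_0$ and then (13) on $I_k$. This shows that the noiseless minimum of (5) on $I_k$ is at most $C(\lambda+F_d)$. By linearity, the corresponding fit is $E'\hat f_{dk}$. One more application of (12) gives
$$\|E'\hat f_{dk}-f_d\|^2\le C(\lambda+F_d),$$
and averaging over $d$ proves the bias bound.

By (6) and (11), both $\max_i|\omega_i(x)|$ and $\sum_i\omega_i(x)^2$ are at most
$$C\big(1/N_{Q(x)}+r/N\big)\le C/(J\log^4n).$$
This proves the variance bound. $\square$

We record two further consequences. First, Bernstein's inequality gives, for every $d,k,x$,
$$P'\{|\hat f_{dk}(x)-E'\hat f_{dk}(x)|>\kappa/4\}\le2e^{-c\log^4n}.\tag{18}$$
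Second, the minimum of (5) is at most $\|z\|_I^2$, so (12) gives $\|\sum_i\omega_iz_i\|^2\le C|z|^2/N$ for every vector $z$. By duality, for every square integrable $\phi$,
$$\sum_{i\in I_k}\Big(\int\omega_i\phi\,dP\Big)^2\le\frac CN\|\phi\|^2.\tag{19}$$

## Appendix B. Proof of Theorem 2

The estimator $\hat\theta$ is bounded by a constant, so we may restrict attention to the event used in Appendix A.

*Step 1: removing the truncation.* Let $\Omega_d$ be the set of $x$ at which every $E'\hat w_{dk}$ is within $\kappa/4$ of $w_d$ and every $E'\hat u_{dk}$ is within $\kappa/4$ of $u_d$. Proposition 1 and Markov's inequality give
$$\mathrm{av}_d\,P(X\notin\Omega_d)\le C\lambda T=o(n^{-1/2}).\tag{20}$$

Fix $x\in\Omega_d$. By (18), outside an event of conditional probability $CTe^{-c\log^4n}$, we have $\kappa/2\le\hat w_{dk}(x)\le2/\kappa$ and $|\hat u_{dk}(x)|\le2/\kappa$ for all $k$. In that case
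$$0\le1-\eta\hat w_{dk}(x)\le1-\kappa^2/4,$$
all iterates in (8) are bounded by $4/\kappa^2$, and the truncation has no effect.

On the exceptional event the iterates are still at most $e^{C\log^2n}$, because every fit is bounded by $n$. This event therefore contributes $o(n^{-2})$ to each moment below.

*Step 2: bias and consistency.* Suppressing $d$, the recursions (8) can be written
$$\alpha_k-1/w=(1-\eta\hat w_k)(\alpha_{k-1}-1/w)-\eta(\hat w_k-w)/w,$$
$$\zeta_k-g=(1-\eta\hat w_{T+k})(\zeta_{k-1}-g)+\eta\{(\hat u_{T+k}-u)-g(\hat w_{T+k}-w)\}.$$
The folds are conditionally independent, so the conditional means satisfy the same identities with each fit replaced by its conditional mean. On $\Omega_d$ these recursions contract by the factor $1-\kappa^2/4$, and $(1-\kappa^2/4)^T\le1/n$. Proposition 1 and Minkowski's inequality now give
$$\mathrm{av}_d\int_{\Omega_d}\big\{(E'\alpha_{dT}-1/w_d)^2+(E'\zeta_{dT}-g_d)^2\big\}\,dP\le C\lambda,\tag{21}$$
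$$\mathrm{av}_d\,E'\int_{\Omega_d}\big\{(\alpha_{dT}-1/w_d)^2+(\zeta_{dT}-g_d)^2\big\}\,dP\le C\log^{-4}n.\tag{22}$$

*Step 3: the second-order remainder.* Given all auxiliary folds, the bias of $\hat\theta$ is
$$R=\mathrm{av}_d\,c_d\int(w_d\hat\alpha_d-1)(g_d-\hat g_d)\,dP.$$
Let $R^\circ$ be the same expression with $\alpha_{dT},\zeta_{dT}$ in place of $\hat\alpha_d,\hat g_d$, and with the integrals restricted to $\Omega_d$. By Step 1, $E'(R-R^\circ)^2=o(1/n)$. The two factors in $R^\circ$ are conditionally independent, so (21) gives $|E'R^\circ|\le C\lambda$.

With the other folds held fixed, $R^\circ$ depends on fold $k$ only through a term
$$\mathrm{av}_d\int(\phi_d\,\hat w_{dk}+\phi_d'\,\hat u_{dk})\,dP.$$
Here $\phi_d$ and $\phi'_d$ vanish outside $\Omega_d$. Each is the error of the recursion that does not use fold $k$, multiplied by a factor that is bounded outside the exceptional event of Step 1. Thus (22) gives
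$$E'\mathrm{av}_d\big(\|\phi_d\|^2+\|\phi_d'\|^2\big)\le C\log^{-4}n.$$

Each subject contributes to one level only, and does so with probability at most $1/(\kappa J)$ for any given level. By (19), the variance of $R^\circ$ over fold $k$ is therefore at most $CN^{-1}\mathrm{av}_d(\|\phi_d\|^2+\|\phi_d'\|^2)$. The Efron–Stein inequality, applied to the $2T$ folds, yields
$$\mathrm{Var}'R^\circ\le\frac{CT}{N\log^4n}=o(1/n).$$
Hence $E'R^2=o(1/n)$.

*Step 4: the main sample.* Let $\hat S$ be the average over $d$ of $c_d$ times (9). It is bounded. Given the auxiliary folds, the second moment of $\hat S-\theta-S$ is at most
$$C\,\mathrm{av}_d\big(\|\hat\alpha_d-1/w_d\|^2+\|\hat g_d-g_d\|^2\big),$$
whose expectation tends to zero by (20) and (22). So $\hat\theta-\theta-R$ differs from the main-sample mean of $S$ by a term with mean square $o(1/n)$.

The main sample contains $n-o(n)$ subjects, so its mean of $S$ differs from the full-sample mean by another such term. This proves (10). The same bounds give $\hat V-V\to0$ in probability. Since $S$ is bounded, Lindeberg's theorem completes the proof. $\square$

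## Appendix C. Proofs of the lower bounds

**A family of distributions.** Let $X$ be uniform and $Y\in\{-1,1\}$. Take functions $f_d$ with $\sum_df_d=0$ and $\int f_d=0$, which lie in $\mathcal F^G(1/4)$ within each block. Put
$$w_d=1+f_d,\qquad g_d=c_df_d/(1+f_d),\tag{23}$$
and draw the potential outcomes independently of $D$ given $X$. By (2) and the geometric series, $(g_d)\in\mathcal F^G(1/2)$, so this distribution belongs to $\mathcal P_G$. Moreover,
$$c_d\beta_d^*=-\int\frac{f_d^2}{1+f_d}\le-\frac45\|f_d\|^2.\tag{24}$$
Let $P_0$ correspond to $f=0$, where $\theta=0$. The likelihood ratio of one observation with respect to $P_0$ is $\ell_f=1+f_D(X)(1+c_DY)$, and
$$E_0[\ell_f\ell_{f'}]=1+2\,\mathrm{av}_d\langle f_d,f_d'\rangle.\tag{25}$$

**Proof of Theorem 3.** *Step 1: parameters.* Let $c_0=1/(32\pi)$ and $\tau=\{\rho_n(G)/p\}^{p/(p+4)}\ge1$. Define
$$K=\lceil m\tau^2\rceil,\qquad b=c_0p^{-1/2}(m\tau^2)^{-1/p},\qquad\Delta=c_0^2\,\tau/\sqrt n.$$
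From (3) and $\tau^{1+4/p}=\rho_n(G)/p$,
$$b^2=\Delta G^{1/4}m^{1/2-1/p}\ge\Delta,\qquad\Delta\le c_0\,b\,G^{-1/4}m^{-1/2},\qquad Jm^2\Delta^2\le c_0^4K.\tag{26}$$
Put $s=\min(K,\lfloor b^2/\Delta\rfloor)\ge1$ and $t=(\Delta/s)^{1/2}$. Then $st\le b$ and
$$8Gm^2t^4\le1.\tag{27}$$
If $s=K$, (27) follows from the last inequality in (26). Otherwise $s\ge b^2/(2\Delta)$, and it follows from the middle one.

Choose $K$ distinct vectors $k\in\{1,\dots,\lceil K^{1/p}\rceil\}^p$. The functions $\varphi_k(x)=\sqrt2\cos(2\pi k^\top x)$ are orthonormal and centered, and $\sqrt2\,l(2\pi k)\,b\le1/4$. From these vectors form $s$ disjoint lists, each of length $M=\lfloor K/s\rfloor\ge K/(2s)$.

*Step 2: the prior.* Form $G'=\lfloor G/2\rfloor$ pairs of levels in each block. If $G=1$, instead pair the levels arbitrarily, regard each pair as a block, and set $G'=1$. At least $2J/3$ levels are paired. Set $f_d=0$ for the others.

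Independently for each block, draw $k_j$ uniformly from list $j$, for $j\le s$. Independently for each pair $(d,d')$ in that block, draw random signs $\sigma_j$ and set
$$f_d=-f_{d'}=t\sum_{j=1}^s\sigma_j\varphi_{k_j}.$$
The levels in a block use the same frequencies, so they lie in $\mathcal F^G(1/4)$. Since $\|f_d\|^2=\Delta$ at paired levels, (24) gives $\theta\le-\Delta/2$ throughout the support of the prior.

*Step 3: the second moment.* Let $\mathcal L$ be the likelihood ratio of the mixture of $n$-sample distributions, and let $f,f'$ be independent draws from the prior. By (25),
$$E_0\mathcal L^2\le E\exp\Big(2m\sum_d\langle f_d,f_d'\rangle\Big).$$
The right side factors over blocks and lists. The two draws from a list coincide with probability $1/M$, so by (27) each factor equals
$$1+\frac{\cosh(4mt^2)^{G'}-1}M\le1+\frac{16G'm^2t^4}M.$$
There are at most $J/2$ pairs in total. Therefore
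$$E_0\mathcal L^2\le\exp(8Jsm^2t^4/M)\le\exp(16Jm^2\Delta^2/K)\le2.$$

*Step 4: the risk.* Let $\mathcal R^2$ be the worst-case mean squared error of $\tilde\theta$. Its mean under the mixture is $E_0[\mathcal L\tilde\theta]$. Thus
$$\Delta/2-\mathcal R\le|E_0[\mathcal L\tilde\theta]|\le\sqrt2\,\mathcal R,\tag{28}$$
and $\mathcal R\ge\Delta/5$.

For the probability bound, consider the event $\{\tilde\theta\le-\Delta/4\}$. Either it has probability at least $1/4$ under $P_0$, or by the Cauchy–Schwarz inequality it has probability at most $2^{-1/2}<3/4$ under the mixture. In both cases $|\tilde\theta-\theta|\ge\Delta/4$ with probability at least $1/4$ under some member of $\mathcal P_G$. Take $c=c_0^2/5$. $\square$

**Proof of Theorem 4.** Take the prior above for $G=1$, with its $\Delta$ and $\mathcal L$. Define a second prior by making the draw for one pair and copying it to all pairs. The second prior is supported on $\mathcal P_J$ and also has $\theta\le-\Delta/2$. The null distribution $P_0$ belongs to $\mathcal P_J$ as well.

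The law of $(X_i,A_{di},A_{di}Y_i)_{i\le n}$ depends only on $f_d$, and $f_d$ has the same marginal distribution under both priors. A level-by-level estimator therefore has the same mean, $E_0[\mathcal L\tilde\theta]$, under both mixtures. Hence (28) holds with $\mathcal R^2$ equal to the worst-case risk over $\mathcal P_J$. $\square$

**Proof of Proposition 6.** Use (23) with $c_d=1$ and $G=J$. Take $K=\lceil m^{p/(2p+2)}\rceil$ frequencies as above, and for each pair set
$$f_d=-f_{d'}=t\sum_k\sigma_{dk}\varphi_k,\qquad t=c_p'm^{-1/2}.$$
For small $c_p'$, every choice of signs gives an element of $\mathcal F^J(1/4)$.

Since $\ell_f\ge1/2$, two sign arrays that differ in one entry give $n$-sample distributions with Kullback–Leibler divergence at most $Cnt^2/J=Cc_p'^2$. Assouad's lemma then bounds the risk for $(w_d)$ below by $cKt^2\ge c_pm^{-(p+2)/(2p+2)}$. On $[-1/4,1/4]$, the map $f\mapsto f/(1+f)$ has a Lipschitz inverse, so the same bound holds for $(g_d)$. $\square$

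## Appendix D. Proof of Theorem 7

*Part 1.* Set aside a pilot sample of size $N$, and put $\varepsilon=(Jp\log n/N)^{1/2}\le Cm^{-1/2}\log^2n$. For $p\ge8$ the hypothesis gives $J^2\log^{48}n=o(m)$, and hence $\varepsilon^{3/2}=o(n^{-1/2})$.

The pilot estimates use balancing weights, as in Hirshberg and Wager (2021). For each $d$, choose $v_i\in[0,1/\kappa]$ to minimize
$$\max_{a\in\mathcal A}\Big|\frac1N\sum_i(A_{di}v_i-1)e_a(X_i)\Big|.$$
By Bernstein's inequality, the choice $v_i=1/w_d(X_i)$ makes this at most $C\varepsilon$ for all $d$, with probability $1-O(n^{-2})$. The minimizing weights therefore balance every function in $\mathcal F^1(B)$ to within $C\varepsilon$.

Put $\tilde M_d(\beta)=N^{-1}\sum_iA_{di}v_iL'(Y_i-\beta)$. Its error consists of the imbalance of the conditional mean, the sampling error of the conditional mean, and weighted outcome noise. The weights do not involve the outcomes, and each level has at most $CN/J$ pilot subjects with probability $1-O(n^{-2})$. Hoeffding's inequality thus bounds the last two terms by $C\varepsilon$ on a grid of mesh $1/n$. By monotonicity in $\beta$,
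$$\max_d\sup_{\beta\in\Theta}|\tilde M_d(\beta)-M_d(\beta)|\le C\varepsilon$$
with probability $1-O(n^{-2})$.

Let $\tilde\beta_d\in\Theta$ be a point where $\tilde M_d$ changes sign, or an endpoint if there is none. Let $\tilde H_d$ be the difference quotient of $-\tilde M_d$ at $\tilde\beta_d$ with step $\sqrt\varepsilon$, truncated to $[\kappa,B]$. On the event above, $|\tilde\beta_d-\beta_d^*|\le C\varepsilon$ and $|\tilde H_d-H_d|\le C\sqrt\varepsilon$. Consequently
$$\tilde\beta_d+M_d(\tilde\beta_d)/\tilde H_d=\beta_d^*+O(\varepsilon^{3/2}).\tag{29}$$

On the remaining subjects, apply the estimator of Section 4 to the outcome $L'(Y-\tilde\beta_D)$. This gives estimates $\hat M_d$ of $M_d(\tilde\beta_d)$. Define
$$\hat\theta=\mathrm{av}_d\,c_d\big(\tilde\beta_d+\hat M_d/\tilde H_d\big).$$
This estimator is bounded, so the failure event of the pilot is negligible. Conditionally on the pilot, Theorem 2 applies with coefficients $\kappa c_d/\tilde H_d$. By (29), we obtain (10) on the remaining sample, with the influence function evaluated at $(\tilde\beta_d,\tilde H_d)$.

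Since $L'$ is monotone and bounded by one on the relevant range,
$$E\{L'(Y^*(d)-\beta)-L'(Y^*(d)-\beta_d^*)\}^2\le2B|\beta-\beta_d^*|\qquad(\beta\in\Theta).$$
That influence function therefore converges to $S^L$ in mean square. The pilot contains $o(n)$ subjects, and part 1 follows.

*Part 2.* In Appendix C, replace each binary outcome $Y_0$ by a draw from the density $(1+Y_0y)/2$ on $[-1,1]$. This randomization cannot increase $E_0\mathcal L^2$. The conditional outcome density becomes $\{1+g_d(x)y\}/2$, so
$$E[L'(Y-\beta)\mid X=x,D=d]=\mu_0(\beta)+g_d(x)\mu_1(\beta),$$
where $\mu_j(\beta)=\frac12\int_{-1}^1y^jL'(y-\beta)\,dy$.

For both losses, $\mu_0$ and $\mu_1$ are smooth on $(-1,1)$ with $\mu_1>0$. For $|z|\le1/3$, the function $\mu_0+z\mu_1$ has a strictly negative derivative and a unique root $\Psi(z)\in(-1,1)$. By the implicit function theorem, $\Psi'$ is bounded away from zero and positive on $[-1/3,1/3]$.

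Assumption 4 therefore holds for a compact interval $\Theta\subset(-1,1)$ containing a neighborhood of these roots, and for suitable $\kappa$ and $B$. Moreover, $\beta_d^*=\Psi(\int g_d)$. By (24), $\theta$ lies below its value under $P_0$ by at least a constant multiple of $\Delta$. After subtracting that value, the proofs of Theorems 3 and 4 apply unchanged. $\square$

## References

Barron, A. R. (1993): "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, 39, 930–945.

Cattaneo, M. D. (2010): "Efficient semiparametric estimation of multi-valued treatment effects under ignorability," *Journal of Econometrics*, 155, 138–154.

Chen, X., Y. Liu, S. Ma, and Z. Zhang (2020): "Efficient estimation of general treatment effects using neural networks with a diverging number of confounders," arXiv:2009.07055.

Chen, X., and H. White (1999): "Improved rates and asymptotic normality for nonparametric neural network estimators," *IEEE Transactions on Information Theory*, 45, 682–691.

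Collier, O., L. Comminges, and A. B. Tsybakov (2017): "Minimax estimation of linear and quadratic functionals on sparsity classes," *Annals of Statistics*, 45, 923–958.

de la Peña, V. H., and S. J. Montgomery-Smith (1995): "Decoupling inequalities for the tail probabilities of multivariate U-statistics," *Annals of Probability*, 23, 806–816.

Derumigny, A., and J. Schmidt-Hieber (2023): "On lower bounds for the bias-variance trade-off," *Annals of Statistics*, 51, 1510–1533.

Farrell, M. H., T. Liang, and S. Misra (2021): "Deep neural networks for estimation and inference," *Econometrica*, 89, 181–213.

Giné, E., R. Latała, and J. Zinn (2000): "Exponential and moment inequalities for U-statistics," in *High Dimensional Probability II*, 13–38. Birkhäuser.

Hahn, J. (1998): "On the role of the propensity score in efficient semiparametric estimation of average treatment effects," *Econometrica*, 66, 315–331.

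Hirshberg, D. A., and S. Wager (2021): "Augmented minimax linear estimation," *Annals of Statistics*, 49, 3206–3227.

Ingster, Y. I., and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kolar, M., J. Lafferty, and L. Wasserman (2011): "Union support recovery in multi-task learning," *Journal of Machine Learning Research*, 12, 2415–2435.

Kramer, P., E. H. Kennedy, and I. M. Opper (2026): "Causal inference with high-dimensional treatments," arXiv:2602.21423.

Makovoz, Y. (1996): "Random approximants and neural networks," *Journal of Approximation Theory*, 85, 98–109.

McClean, A., S. Balakrishnan, E. H. Kennedy, and L. Wasserman (2024): "Double cross-fit doubly robust estimators: Beyond series regression," arXiv:2403.15175.

Newey, W. K., and J. M. Robins (2018): "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

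Neyman, J., and E. L. Scott (1948): "Consistent estimates based on partially consistent observations," *Econometrica*, 16, 1–32.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Shalit, U., F. D. Johansson, and D. Sontag (2017): "Estimating individual treatment effect: Generalization bounds and algorithms," *Proceedings of the 34th International Conference on Machine Learning*.

Shenouda, J., R. Parhi, K. Lee, and R. D. Nowak (2024): "Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression," *Journal of Machine Learning Research*, 25.

Zhang, Y., L. Liu, and Z. Zhang (2026): "Higher-order debiased estimators for general treatment models," arXiv:2606.01706.
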